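# Refinement Amplifies Discretization Mismatch in Optimally Trained Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) with fixed parameters converges to a continuum operator as its grid is refined. This is the usual justification for training on one grid and predicting on a finer one. A trained parameter, however, depends on the training grid. We prove that training and refinement do not commute. With five layers and six channels, a discretized FNO can use its own quadrature error to approximate every translation-equivariant operator on the modes below its cutoff, with error tending to zero as the grid is refined and the architecture is held fixed. The continuum ReLU FNO with the same architecture approximates only a nowhere dense set of these operators. Hence, for an open dense set of these targets, *every* sequence of near-minimizers of the population loss has a discretization mismatch error (DME) that stays bounded away from zero as the training grid is refined. Training on any fixed number of nested grids hides this mismatch without removing it. We also determine exactly how much regularization prevents the failure. For ReLU FNOs with $T\ge2$ layers, training at resolution $N$ under a constraint $\|\theta\|_2\le D_N$, with $D_N\to\infty$, is consistent with the continuum problem for all targets if and only if $D_N=o(N^{2/(T+2)})$. In Burgers and advection examples, the optimal loss goes from zero on fine grids to essentially that of a trivial predictor in the continuum.

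## 1 Introduction

### 1.1 Background

Neural operators learn maps between function spaces, such as solution operators of partial differential equations (Kovachki et al., 2023). The FNO (Li et al., 2021) alternates pointwise nonlinearities with band-limited convolutions. It is a universal approximator when its size is allowed to grow (Kovachki et al., 2021).

An implementation replaces each convolution integral by a sum over a grid. For fixed parameters, these sums converge as the grid is refined, a property known as discretization invariance (Kovachki et al., 2023, Theorem 8). Training on a fine grid is therefore commonly regarded as an approximation to training the continuum model.

### 1.2 Motivation

The outputs on two grids are not identical, because nonlinearities cause aliasing (Bartolucci et al., 2023). Lanthaler et al. (2024) bounded the distance to the continuum FNO in terms of Sobolev regularity, and Gao et al. (2025) introduced the DME between two grids. Anonymous (2027) compared the outputs at the points shared by grids of sizes $N=2^n$ and $M=2^{n+r}$. For one layer and a bounded parameter set, they obtained the bound $O((1-2^{-r})2^{-n})$. They concluded that the base resolution governs the mismatch and that further refinement does not amplify it.

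These estimates hold the weights fixed or bounded. Anonymous (2027) observe that a minimizer of the loss may depend on $N$, and minimizers are what training aims to produce. Trained models do degrade on finer grids (Colagrande et al., 2026; Sakarvadia et al., 2026), and training on several resolutions is a common remedy. For a related architecture, Xu et al. (2026, Theorem 3.3) show that such training approximates continuum training *provided* the discretization error is small uniformly in the parameters. Subedi & Tewari (2026) give examples where super-resolution is information-theoretically impossible. Neither result decides what happens for smooth problems that the grid resolves.

> *If an FNO is trained optimally, with unlimited data, on a sufficiently fine grid, must its mismatch stay small under further refinement?*

### 1.3 Contribution

The answer is no. We identify the mechanism and the exact constraint on the weights that restores a positive answer.

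#### 1.3.1 Expressive power of the mismatch

One fixed FNO architecture approximates, as $N\to\infty$, every translation-equivariant map on the trigonometric polynomials of degree less than $k_{\max}$ (Theorem 3.5). A single parameter vector can even realize unrelated maps on the grids $N,2N,\dots,2^RN$. The activation may be ReLU or GeLU.

The last step of the construction uses Kronecker's theorem as in the superexpressive networks of Yarotsky (2021) and Shen et al. (2022). Those networks need a specially designed activation. Here the grid supplies the periodicity.

#### 1.3.2 Forced mismatch and the critical weight norm

The continuum ReLU FNO has no such power, even with unbounded weights (Lemma 3.4). A near-minimizer must therefore rely on its quadrature error, which refinement removes (Theorem 3.6). The critical weight norm at which this first affects training is $N^{2/(T+2)}$, for every depth $T\ge2$ and every input distribution in our class (Theorem 3.7).

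Lemma 3.4 adapts the o-minimal approach to network capacity (Macintyre & Sontag, 1993; Kratsios et al., 2026) to layers that contain integrals.

#### 1.3.3 Comparison with existing DME bounds

Table 1 compares the settings. The earlier results are upper bounds for given weights, and they remain valid. Ours include lower bounds that hold for *all* well-trained parameters.

Table 1: Existing estimates and the present results.

| | Lanthaler et al. (2024) | Anonymous (2027) | This paper |
|---|---|---|---|
| Parameters | bounded independently of $N$ | bounded independently of $N$ | trained at resolution $N$ |
| Fourier layers | any number | one | $T\ge2$ (Theorem 3.7), $T\ge5$ (Theorem 3.6) |
| Mismatch as $N\to\infty$ | tends to zero | tends to zero | can be forced to stay positive |
| Condition on the weights | sufficient | sufficient | necessary and sufficient |

## 2 Preliminaries

We work with scalar inputs and outputs on $\mathbb T=\mathbb R/\mathbb Z$. Grid sizes are powers of two. Table 2 lists the main symbols.

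Table 2: Notation.

| Notation | Description |
|---|---|
| $\Lambda_N$ | The grid $\{0,1/N,\dots,(N-1)/N\}$, with $\Lambda_\infty=\mathbb T$ |
| $T,\ d_v,\ K$ | Depth, width and mode cutoff $K=k_{\max}\ge2$ |
| $\rho$ | The ReLU, $\rho(z)=\max(z,0)$ |
| $\tau_s$ | The translation $\tau_sa=a(\cdot+s)$ |
| $V,\ \Pi$ | Real trigonometric polynomials of degree $<K$, and the $L^2$ projection onto them |
| $c,\ a^\circ$ | The mean $c=\hat a(0)$ and the fluctuation $a^\circ=a-c$ |
| $\mu,\ \lVert\cdot\rVert$ | The input distribution and the norm of $L^2(\mu)$ |

### 2.1 Architecture of the discretized FNO

Write
$$(\kappa*_Nv)(x)=\frac1N\sum_{x'\in\Lambda_N}\kappa(x-x')v(x'),$$
and let $*_\infty$ be convolution on $\mathbb T$. For $N\le\infty$, the FNO is defined on $\Lambda_N$ by
$$v_0^N=p\,a,\qquad v_{t+1}^N=\sigma\big(W_tv_t^N+\kappa_t*_Nv_t^N+b_t\big),\qquad \Psi_\theta^N(a)=q^\top v_T^N .$$
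The activation $\sigma$ acts componentwise. The kernel $\kappa_t(x)=\sum_{|k|\le K}R_t^ke^{2\pi ikx}$ takes values in the real $d_v\times d_v$ matrices. Convolution with $\kappa_t$ is the usual multiplication of the retained discrete Fourier coefficients by $R_t^k$.

### 2.2 Parameterization and loss

The vector $\theta$ collects $p,q,W_t,b_t$ and the real and imaginary parts of the $R_t^k$. It is unconstrained unless stated otherwise.

Inputs are drawn from a probability measure $\mu$ that is *stationary*, that is, invariant under every $\tau_s$. A target $G$ is *equivariant*: $G(\tau_sa)=\tau_sG(a)$. Such a target is determined by $g(a):=G(a)(0)$ through $G(a)(x)=g(\tau_xa)$, so we identify targets with functions $g\in L^2(\mu)$.

Put $\psi_\theta^N(a):=\Psi_\theta^N(a)(0)$. Since $\Psi_\theta^N(a)(x)=\psi_\theta^N(\tau_xa)$ for $x\in\Lambda_N$, the population least-squares loss is
$$\mathcal L_N(\theta):=\mathbb E\,\frac1N\sum_{x\in\Lambda_N}\big|\Psi_\theta^N(a)(x)-G(a)(x)\big|^2=\|\psi_\theta^N-g\|^2 .$$
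For $N=\infty$, the average is an integral. The best error of the continuum model is
$$\Delta(g):=\inf_\theta\|\psi_\theta^\infty-g\|.$$

We call a target *resolved* if $G(a)=H(\Pi a)$ for an equivariant Borel map $H:V\to V$ with $\mathbb E\|H(\Pi a)\|_\infty^2<\infty$. The resolved targets form a subspace $\mathcal G\subset L^2(\mu)$. Solution operators of Fourier–Galerkin schemes are the standard examples.

### 2.3 Pointwise discretization mismatch error

Following Anonymous (2027), we compare outputs at common grid points. For $N\le M\le\infty$, the root mean square of the pointwise DME is
$$E_{N,M}(\theta):=\Big(\mathbb E\,\frac1N\sum_{x\in\Lambda_N}\big|\Psi_\theta^M(a)(x)-\Psi_\theta^N(a)(x)\big|^2\Big)^{1/2}=\|\psi_\theta^M-\psi_\theta^N\|.$$
The triangle inequality gives, for every $\theta$,
$$E_{N,\infty}(\theta)\ \ge\ \Delta(g)-\mathcal L_N(\theta)^{1/2}.\tag{1}$$

## 3 Main results

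The architecture $(T,d_v,K)$ is fixed in every statement below and does not grow with $N$.

**Assumption 3.1.**

- (A1) *$\mu$ is a stationary Borel probability measure on $C^2(\mathbb T)$ with $\mathbb E\|a\|_{C^2}^2<\infty$, and $\hat a(1)\ne0$ almost surely.*
- (A2) *$\sigma$ is a difference of two convex Lipschitz functions, and $\sup|\sigma-\rho|<\infty$.*
- (A3) *$a$ is almost surely real analytic. Its mean $c$ has a density and is independent of $a^\circ$.*
- (A4) *$\sigma$ is semialgebraic.*

**Remark 3.2.** A stationary Gaussian field satisfies (A1) and (A3) if its spectrum decays exponentially and is positive at the modes $0$ and $1$. ReLU and the smooth activation $(z+\sqrt{z^2+4})/2$ satisfy (A2) and (A4). GeLU, SiLU and softplus satisfy (A2) but not (A4).

We begin with an upper bound. It applies the classical error estimate for the trapezoidal rule layer by layer, in the manner of Lanthaler et al. (2024). Its role is to make the dependence on the weights explicit. The proof is in Appendix B.1.

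**Lemma 3.3.** *Suppose that (A1) and (A2) hold. There is a constant $C$, depending only on the architecture and $\sigma$, such that*
$$E_{N,M}(\theta)\le C\,\big(\mathbb E\|a''\|_\infty^2\big)^{1/2}\,D^{T+2}N^{-2}$$
*whenever $D\ge1$, $\|\theta\|_2\le D$ and $2K\le N\le M\le\infty$.*

The next lemma says that a continuum FNO cannot follow rapid oscillation in the input, however large its weights are. The proof is in Appendix B.2.

**Lemma 3.4.** *Suppose that (A1)–(A4) hold, and let $g\in L^2(\mu)$. Let $f_j$ be Borel functions with $|f_j(a)|\le F(a^\circ)$, where $\mathbb EF(a^\circ)^2<\infty$. Assume that, for almost every $a^\circ$, $\int_If_j(c+a^\circ)\,dc\to0$ for all bounded intervals $I$. Then*
$$\liminf_{j\to\infty}\big(\Delta(g+f_j)^2-\|f_j\|^2\big)\ge0 .$$

On fine grids this limitation disappears. Across a feature of width $O(1/N)$, a grid sum counts lattice points, whereas an integral measures length. We use one such count to quantize the input and a second to look up the output in an arbitrary table. The proof is in Appendix B.3.

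**Theorem 3.5.** *Suppose that (A1) and (A2) hold, $T\ge5$ and $d_v\ge6$. For every $R\ge0$ and all $g_0,\dots,g_R\in\mathcal G$,*
$$\lim_{N\to\infty}\ \inf_\theta\ \max_{0\le r\le R}\big\|\psi_\theta^{2^rN}-g_r\big\|=0 .$$

Together, these results answer the question of Section 1.2. Training on the grids $N,2N,\dots,2^RN$ minimizes $\mathcal L_{N,R}:=\sum_{r=0}^R\mathcal L_{2^rN}$. The case $R=0$ is ordinary training. The proof is in Appendix B.4.

**Theorem 3.6.** *Suppose that (A1)–(A4) hold, $T\ge5$ and $d_v\ge6$. The set of $g\in\mathcal G$ with $\Delta(g)>0$ is open and dense in $\mathcal G$. Let $g$ be such a target and let $R\ge0$. Then*
$$\lim_{N\to\infty}\inf_\theta\mathcal L_{N,R}(\theta)=0<\inf_\theta\mathcal L_\infty(\theta).$$
*Moreover, every sequence $\theta_N$ with $\mathcal L_{N,R}(\theta_N)-\inf\mathcal L_{N,R}\to0$ satisfies*
$$\lim_{N\to\infty}\ \max_{r\le R}E_{N,2^rN}(\theta_N)=0,\qquad \liminf_{N\to\infty}\ \lim_{r\to\infty}E_{N,2^rN}(\theta_N)\ \ge\ \Delta(g)>0 .$$

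Thus the trained model is accurate and self-consistent on all its training grids, and further refinement amplifies its mismatch by an unbounded factor. The loss is the population loss, so the effect is not statistical overfitting.

The last theorem locates the transition between this behavior and the bounded-weight theory. The proof is in Appendix B.5.

**Theorem 3.7.** *Suppose that (A1) and (A3) hold, $\sigma=\rho$, $T\ge2$ and $d_v\ge3$. Let $D_N\to\infty$, and let $\theta_N$ denote any minimizer of $\mathcal L_N$ on $\{\|\theta\|_2\le D_N\}$.*

1. *If $D_N=o(N^{2/(T+2)})$, then for every target $g\in L^2(\mu)$,*
$$\sup_{M\ge N}E_{N,M}(\theta_N)\to0,\qquad \mathcal L_N(\theta_N)\to\Delta(g)^2,\qquad \mathcal L_\infty(\theta_N)\to\Delta(g)^2 .$$
2. *Otherwise, there are a bounded target $g\in\mathcal G$ and $\varepsilon_0>0$ such that, for infinitely many $N$, every minimizer satisfies*
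$$\mathcal L_N(\theta_N)^{1/2}\le\Delta(g)-\varepsilon_0,\qquad E_{N,\infty}(\theta_N)\ge\varepsilon_0 .$$

**Remark 3.8.**

1. Part 1 of Theorem 3.7 needs only (A1) and (A2), so it covers GeLU.
2. Part 2 fails for $T=1$. For inputs in $V$ and $N\ge2K$, a single-layer FNO has zero DME for every $\theta$. The depth analyzed by Anonymous (2027) is therefore the only exception.
3. An FNO on $\mathbb T^d$ acts as a one-dimensional FNO on inputs that depend on one coordinate. The failure of consistency therefore occurs in every dimension.
4. Let $G$ be equivariant and Lipschitz on $L^2(\mathbb T)$, and let $a$ and $G(a)$ have finite second moments in $H^s$. The resolved target $\Pi G\Pi$ is then within $O(K^{-s})$ of $G$. By Theorem 3.5, $O(K)$ parameters achieve this error on all sufficiently fine grids. This is compatible with the curse of parametric complexity of Lanthaler & Stuart (2023), whose lower bound for discretized FNOs also charges for the grid.

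## 4 Examples

Two evolution equations show that the gap can be as large as the signal. Both statements are proved in Appendix B.6.

The first example is the Galerkin-truncated Burgers equation (Majda & Timofeyev, 2000),
$$\partial_tu+\Pi(u\,\partial_xu)=0,\qquad u(0)=\Pi a,\qquad G_t(a):=u(t).$$

**Proposition 4.1.** *Suppose that (A1)–(A4) hold. Then $g_t\in\mathcal G$ for every $t$, and*
$$\lim_{t\to\infty}\Delta(g_t)^2=\mathbb E\|\Pi a^\circ\|_{L^2}^2 .$$

The limit is the loss of predicting the spatial mean $c$. Fix a large $t$ and an architecture as in Theorem 3.6. A well-trained FNO is then almost exact on a sufficiently fine training grid, while its continuum limit is hardly better than this trivial predictor.

The second example relies on symmetric inputs. In exchange, it covers GeLU, holds at every resolution, and persists at every larger depth and width. Let $a(x)=\cos(2\pi\ell(x-\phi))$ with $\phi$ uniform on $\mathbb T$. Independently of $\phi$, let $\ell$ take one even and one odd value greater than $K$, each with probability $1/2$. The target is advection for time $1/2$, that is, $G(a)(x)=a(x-1/2)$.

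**Proposition 4.2.** *Suppose that (A2) holds, $T\ge3$ and $d_v\ge6$. Then $\inf_\theta\mathcal L_{N,R}=0$ for all $N\ge2$ and $R\ge0$. In contrast, $\inf_\theta\mathcal L_\infty=1/2$, which is the loss of the zero predictor.*

## 5 Conclusion

Discretization invariance holds for each FNO separately, but it fails for the class of FNOs with a given architecture. The discretized class stays richer than the continuum class as $N\to\infty$, and optimal training must use the difference. Finer base grids, unlimited data and finitely many extra resolutions do not prevent this. A weight norm of order $o(N^{2/(T+2)})$ does, and for ReLU no weaker growth condition on the norm suffices.

The results concern global near-minimizers, and we do not claim that gradient descent finds them. The proof of Theorem 3.5 gives no rate, and the resolution it requires may be very large. Whether Theorem 3.6 holds for GeLU is left open, because Lemma 3.4 uses (A4).

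## A Preliminaries

### A.1 Results used without proof

A function is *globally subanalytic* if it is definable in the real field expanded by restricted analytic functions. This class is closed under composition. It contains all semialgebraic functions and all restrictions of analytic functions to compact boxes.

**Theorem A.1** (Comte et al., 2000; Cluckers & Miller, 2011; van den Dries & Miller, 1994). *Let $f:\mathbb R^m\times[0,1]\to\mathbb R$ be globally subanalytic, with $f(z,\cdot)$ integrable for every $z$. Then $z\mapsto\int_0^1f(z,x)\,dx$ is definable in the structure $\mathbb R_{\mathrm{an,exp}}$, and this structure is o-minimal.*

**Theorem A.2** (Laskowski, 1992; van der Vaart & Wellner, 1996, Lemma 2.6.18 and Theorem 2.6.7). *If $f(\theta,c)$ is definable in an o-minimal structure, then $\{f(\theta,\cdot)\}_\theta$ is a VC-subgraph class. This property is preserved by adding a fixed function and by composing with a fixed monotone function. A uniformly bounded VC-subgraph class of measurable functions is totally bounded in $L^2$ of any probability measure.*

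**Theorem A.3** (Kronecker). *If $1/P_1,\dots,1/P_m$ are linearly independent over $\mathbb Q$, then $\{(\gamma/P_1,\dots,\gamma/P_m):\gamma\in\mathbb R\}$ is dense modulo $\mathbb Z^m$.*

### A.2 Conventions for the constructions

We use the functions
$$\Gamma(w,z):=\rho(z+w)-\rho(z),\qquad \operatorname{hat}_b(z):=\rho(z+b)-2\rho(z)+\rho(z-b)=\max(b-|z|,0).$$
They cost two and three channels, respectively. We have $|\Gamma(w,z)|\le|w|$, and
$$\Gamma(w,z)=w\,\mathbf 1[z>0]\quad\text{whenever }|z|\ge|w|.\tag{2}$$

A nonnegative field passes through a ReLU layer in one channel, and a signed field passes in two. Extra layers therefore cause no difficulty, and extra channels can be left unused.

Under (A2), $\sigma(\lambda z)/\lambda\to\rho(z)$ uniformly as $\lambda\to\infty$. The factors $\lambda^{\pm1}$ can be absorbed into the weights, and ReLU layers are Lipschitz in the supremum norm. Hence every ReLU FNO is a limit of FNOs with activation $\sigma$ and the same architecture, uniformly in $a$ and in the resolution. It suffices to carry out the constructions for $\rho$.

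Finally, define $A_M\ge0$ and $\phi_M\in\mathbb T$ by
$$\big(2\cos(2\pi\,\cdot)*_Ma\big)(x)=A_M\sin(2\pi(x-\phi_M)),$$
and write $A=A_\infty$ and $\phi=\phi_\infty$. Under (A1), $A>0$ almost surely. Translations shift $\phi$ and fix $(A,c)$, so $\phi$ is uniform and independent of $(A,c)$. By estimate (4) below, almost surely
$$A_M\to A,\qquad M(\phi_M-\phi)\to0.\tag{3}$$

## B Proof

### B.1 Proof of Lemma 3.3

For continuous $v$ on $\mathbb T$, put
$$\delta_hv=v(\cdot+h)-2v+v(\cdot-h),\qquad [v]=\sup_{h>0}h^{-2}\|\delta_hv\|_{L^1},$$
summing over channels when $v$ is vector valued. Taking $h=1/(2|k|)$ gives $|\hat v(k)|\le[v]/(16k^2)$. For $|k|\le N/2$, the aliasing formula then gives
$$\Big|\frac1N\sum_{x\in\Lambda_N}v(x)e^{-2\pi ikx}-\hat v(k)\Big|\le\sum_{j\ne0}|\hat v(k+jN)|\le\frac{[v]}{N^2}.\tag{4}$$

If $\sigma_1$ is convex and $L$-Lipschitz, the subgradient inequality gives $\delta_h(\sigma_1\circ z)\ge-L|\delta_hz|$. The left side has integral zero, so $[\sigma_1\circ z]\le2L[z]$ (compare Savaré, 1996). By (A2), $[\sigma\circ z]\le C[z]$.

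Each affine part of a layer multiplies $[\cdot]$ by at most $CD$, and $[a]\le\|a''\|_\infty$. Hence $[v_t^\infty]\le(CD)^{t+1}\|a''\|_\infty$.

Let $e_t=\max_{\Lambda_N}\|v_t^N-v_t^\infty\|_2$. Then $e_0=0$, and (4) gives
$$e_{t+1}\le CD\,e_t+CD\,[v_t^\infty]N^{-2}.$$
By induction, $|\psi_\theta^N(a)-\psi_\theta^\infty(a)|\le De_T\le CD^{T+2}\|a''\|_\infty N^{-2}$. Apply this bound at $N$ and at $M$, and use the triangle inequality. □

### B.2 Proof of Lemma 3.4

Fix a real analytic $a^\circ$. We first show that $(\theta,c)\mapsto\psi_\theta^\infty(c+a^\circ)$ is definable in $\mathbb R_{\mathrm{an,exp}}$. Introduce free variables $m_t=(m_t^k)_{|k|\le K}$, and define, for $x\in[0,1]$,
$$U_0=p\,(c+a^\circ(x)),\qquad U_{t+1}=\sigma\Big(W_tU_t+\operatorname{Re}\sum_{|k|\le K}R_t^km_t^ke^{2\pi ikx}+b_t\Big).$$
By (A4), $U_t$ is a globally subanalytic function of $(\theta,c,m_0,\dots,m_{t-1},x)$. It is continuous in $x$. By Theorem A.1, the functions
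$$I_t^k(\theta,c,m_0,\dots,m_{t-1}):=\int_0^1U_t\,e^{-2\pi ikx}\,dx$$
are definable. The continuum FNO is obtained by the finitely many substitutions $m_t^k=I_t^k$, so it is definable.

Let $\chi_\theta$ be $\psi_\theta^\infty-g$ clipped to $[-F(a^\circ),F(a^\circ)]$, and let $\mu_0$ be the law of $c$. By Theorem A.2, the functions $c\mapsto\chi_\theta(c+a^\circ)$ form a totally bounded subset of $L^2(\mu_0)$.

For almost every $a^\circ$, the functions $f_j(\cdot+a^\circ)$ are uniformly bounded and tend weakly to zero in $L^2(\mu_0)$. Indeed, $\mu_0$ has a density and step functions are dense in $L^1(\mathbb R)$. Weak convergence is uniform on totally bounded sets, so
$$s_j(a^\circ):=\sup_\theta\Big|\int(\chi_\theta f_j)(c+a^\circ)\,d\mu_0(c)\Big|\to0 .$$
By continuity in $\theta$, the supremum may be taken over a countable dense set, so $s_j$ is measurable. Since $s_j\le F^2$, dominated convergence gives $\mathbb Es_j\to0$.

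Clipping does not increase the distance to $f_j$. Using the independence of $c$ and $a^\circ$, we obtain, for every $\theta$,
$$\|\psi_\theta^\infty-g-f_j\|^2\ge\|\chi_\theta-f_j\|^2\ge\|f_j\|^2-2\,\mathbb Es_j .\qquad\square$$

### B.3 Proof of Theorem 3.5

By Appendix A.2, we may take $\sigma=\rho$, $T=5$ and $d_v=6$.

Let $H_r:V\to V$ represent $g_r$. Approximate $H_r$ in mean square by a continuous, compactly supported map $H'$. Then replace $H'$ by $u\mapsto\int_0^1\tau_{-s}H'(\tau_su)\,ds$. This map is equivariant and, by stationarity, no farther from $H_r$. We may therefore assume that every $H_r$ is uniformly continuous and that $\|H_r(u)\|_\infty\le H_*$ for some $H_*>0$.

Fix $\varepsilon>0$. It suffices to let $N\to\infty$ within one residue class modulo $2K$. The weights constructed below depend on $N$, but not on $r$ or $a$.

**Step 1: coordinates and a good event.** Call the points $\xi_l=l/(2K)$, $0\le l<2K$, *sites*. Any real values at the sites can be interpolated by a real trigonometric polynomial of degree at most $K$. With $\kappa_\Pi(\xi)=\sum_{|k|<K}e^{2\pi ik\xi}$, every $u\in V$ satisfies
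$$u(\xi)=\frac1{2K}\sum_lu(\xi_l)\,\kappa_\Pi(\xi-\xi_l),\qquad\text{hence}\quad\|u\|_\infty\le2K\max_l|u(\xi_l)|.\tag{5}$$
Choose $Q>0$ so that $\|u-u'\|_\infty\le4K/Q$ implies $\|H_r(u)-H_r(u')\|_\infty\le\varepsilon$ for all $r$.

Let $M=2^rN$ and $h=2^{-r}$. If $A_M>0$ and $M\phi_M\notin\mathbb Z$, the *window* $\Lambda_M\cap(\phi_M,\phi_M+1/N)$ consists of $2^r$ consecutive points. Let $x_*$ be their centre. For $x\in\Lambda_M$, write
$$\xi:=x-x_*=\xi_l+(-1)^l\,y/N,$$
where $\xi_l$ is a site nearest to $\xi$. Then $y$ belongs to
$$L_{r,l}:=(-1)^l\big(h\mathbb Z+(1-h)/2-N\xi_l\big).$$
This coset of $h\mathbb Z$ is independent of $a$, and of $N$ in the chosen residue class. Each of its points with $|y|<N/(4K)$ occurs exactly once.

Put $u=\kappa_\Pi*_Ma\in V$ and $\tilde u=\tau_{x_*}u$. Almost surely, $u\to\Pi a$ and $\tilde u\to\tau_\phi\Pi a$ as $N\to\infty$. A random variable has at most countably many atoms. We can therefore choose $\beta\in\mathbb R$ such that, for all $r$ and $l$,
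$$\beta\notin L_{r,l},\qquad Q\,(\Pi a)(\phi+\xi_l)+\beta\notin L_{r,l}\quad\text{almost surely}.$$
For $0<\eta\le\min_{r,l}\operatorname{dist}(\beta,L_{r,l})$, let $\Omega=\Omega_{N,r}$ be the event that
$$A_M\ge\eta,\quad\operatorname{dist}(M\phi_M,\mathbb Z)\ge\eta,\quad\|u\|_\infty\le1/\eta,\quad\min_l\operatorname{dist}\big(Q\tilde u(\xi_l)+\beta,\,L_{r,l}\big)\ge\eta .$$
By (3), the uniformity of $\phi$ and the choice of $\beta$, we can fix $\eta$ so small that $\mu(\Omega^c)\le(\varepsilon/H_*)^2$ for all $r\le R$ and all large $N$.

We now assume $a\in\Omega$ and take $N$ large. Implied constants are independent of $N$, $r$, $x$ and $a\in\Omega$.

**Step 2: layers 1 and 2 locate the window.** The fields $s_0=A_M\sin(2\pi(\cdot-\phi_M))$ and $s_1=s_0(\cdot-1/N)$ are convolutions of $a$ with kernels of degree one. Their zeros lie at distance at least $\eta/M$ from $\Lambda_M$, so $|s_i|\ge4\eta^2/M$ on $\Lambda_M$. With $\lambda=2^RN/\eta^2$, (2) shows that
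$$f:=\rho\big(\Gamma(1,\lambda s_0)-\Gamma(1,\lambda s_1)\big)=\mathbf 1[s_0>0>s_1]$$
is the indicator of the window. Layer 1 uses four channels for the two terms $\Gamma$ and two to carry $a$. Layer 2 outputs $f$ and carries $a$.

The window is symmetric about $x_*$. For any fixed trigonometric polynomial $\kappa$ of degree at most $K$, Taylor's formula therefore gives
$$N\,(\kappa*_Mf)(x)=\kappa(\xi)+O(N^{-2}).\tag{6}$$
Let $S(\xi)=\sin(2\pi K\xi)/(2\pi K)$ and $Y:=N^2\,S*_Mf$. Then
$$Y=NS(\xi)+O(N^{-1}),\qquad NS(\xi)=\frac N{2\pi K}\sin\frac{2\pi Ky}N .$$
In particular, $|NS(\xi)|\ge2|y|/\pi$, and $Y=y+O(N^{-1})$ for bounded $y$.

**Step 3: layer 3 quantizes the input.** Choose $w_0,\dots,w_{2K-1}$ such that $1,w_0,\dots,w_{2K-1}$ are linearly independent over $\mathbb Q$. Let $\kappa_w$ interpolate these values at the sites. Put $w=N\kappa_w*_Mf$ and $\lambda'=2(\|\kappa_w\|_\infty+1)/\eta$. Layer 3 carries $f$ and uses five channels for
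$$e:=\Gamma\big(w,\lambda'(Qu+\beta-Y)\big)-\Gamma\big(w,\lambda'(\beta-Y)\big)+\rho\big(Y+\tfrac16+N(f-1)\big).$$
The last term vanishes outside the window. The window consists of the points with $l=0$ and $|y|<1/2$.

Let $y_0=2(Q/\eta+|\beta|+2)$. If $|y|>y_0$, then $Qu+\beta-Y$ and $\beta-Y$ have the same sign and modulus at least one. Hence $e=0$ by (2).

If $|y|\le y_0$, these two quantities differ by $O(N^{-1})$ from $Q\tilde u(\xi_l)+\beta-y$ and $\beta-y$. Both of the latter have modulus at least $\eta$. By (2) and (6), $e=\bar e(l,y)+O(N^{-1})$, where
$$\bar e(l,y)=w_l\,\chi_l(y)+\mathbf 1\big[l=0,\ |y|<\tfrac12\big]\rho\big(y+\tfrac16\big),$$
$$\chi_l(y)=\mathbf 1\big[y<Q\tilde u(\xi_l)+\beta\big]-\mathbf 1[y<\beta].$$

The signed count $n_l=\sum_{y\in L_{r,l}}\chi_l(y)$ satisfies $|hn_l-Q\tilde u(\xi_l)|\le1$. Call $\nu=(r,n_0,\dots,n_{2K-1})$ the *code*. It determines $\bar e$.

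Let $\mathcal C$ be the set of all integer tuples $\nu=(r,n_0,\dots,n_{2K-1})$ with $0\le r\le R$ for which some $u_\nu\in V$ satisfies
$$\|u_\nu\|_\infty\le1/\eta,\qquad|2^{-r}n_l-Qu_\nu(\xi_l)|\le1\quad\text{for all }l.$$
This set is finite, is independent of $N$, and contains every code. Fix one $u_\nu$ for each $\nu\in\mathcal C$, and put $z_\nu=H_r(u_\nu)$. If $a$ has code $\nu$, then $\|u_\nu-\tilde u\|_\infty\le4K/Q$ by (5). Hence
$$\|z_\nu-H_r(\tilde u)\|_\infty\le\varepsilon.\tag{7}$$

**Step 4: layer 4 looks up the output.** The addition formula reads
$$S(\xi-\xi')=S(\xi)\cos(2\pi K\xi')-\cos(2\pi K\xi)\,S(\xi').$$
Since $e$ is supported on $O(1)$ grid points, it gives
$$N^2(S*_Me)(x)=\big(m_\nu+O(N^{-1})\big)NS(\xi)-\big(m'_\nu+O(N^{-1})\big)\cos(2\pi K\xi).\tag{8}$$
Here $m'_\nu=h\sum_{l,y}y\,\bar e(l,y)$ and
$$m_\nu=h\sum_{l,y}(-1)^l\bar e(l,y)=h\sum_l(-1)^lw_ln_l+\frac29-\frac{h^2}{18}.$$
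The last two terms are the midpoint rule with step $h$ for $\int_{-1/2}^{1/2}\rho(y+\frac16)\,dy=\frac29$. The kink lies at distance $h/3$ from an endpoint of its cell, which produces the error $-h^2/18$.

By rational independence, $m_\nu$ determines first $h$ and then every $n_l$. The numbers $m_\nu$, $\nu\in\mathcal C$, are therefore distinct.

Choose $\alpha$ such that the numbers $P_\nu:=2^{-r}(m_\nu+\alpha)$ are at least $2$ and their reciprocals are linearly independent over $\mathbb Q$. This is possible because a nontrivial rational combination of the $1/P_\nu$ is a nonzero rational function of $\alpha$, its poles being distinct. Independence thus excludes only countably many $\alpha$.

As $y$ runs over $L_{r,l}$, the value $(m_\nu+\alpha)y-(-1)^lm'_\nu$ runs over a coset of $P_\nu\mathbb Z$. Consequently,
$$\Phi_{\nu,l}(\gamma):=h\sum_{y\in L_{r,l}}\operatorname{hat}_1\big((m_\nu+\alpha)y-(-1)^lm'_\nu-\gamma\big)$$
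is continuous and $P_\nu$-periodic, with range $[0,h]\supset[0,2^{-R}]$. By Theorem A.3, for each $l$ there is one number $\gamma_l$ such that, for all $\nu\in\mathcal C$ simultaneously,
$$\Big|\Phi_{\nu,l}(\gamma_l)-2^{-R}\,\frac{z_\nu(\xi_l)+H_*}{2H_*}\Big|\le\frac{\varepsilon}{2^{R+2}KH_*}.\tag{9}$$
These numbers do not depend on $N$. Let $\kappa_\gamma$ interpolate them at the sites. Layer 4 uses three channels for
$$d:=\operatorname{hat}_1(Z),\qquad Z:=N^2\,S*_Me+\alpha Y-N\kappa_\gamma*_Mf .$$

By (6) and (8), $Z=(m_\nu+\alpha+O(N^{-1}))NS(\xi)+O(1)$. Hence $d$ vanishes unless $|y|$ is below a constant independent of $N$. For bounded $y$,
$$Z=(m_\nu+\alpha)y-(-1)^lm'_\nu-\gamma_l+O(N^{-1}).$$
It follows that
$$N(\kappa_\Pi*_Md)(x)=\sum_l\Phi_{\nu,l}(\gamma_l)\,\kappa_\Pi(\xi-\xi_l)+O(N^{-1}).\tag{10}$$

**Step 5: layer 5 forms the output.** Put $z=(2^RH_*/K)\,N\kappa_\Pi*_Md-H_*$. By (5), (9) and (10),
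$$|z(x)-z_\nu(\xi)|\le\varepsilon+O(N^{-1}).$$
Layer 5 and the projection return $\rho(z+H_*)-\rho(z-H_*)-\rho(H_*)$, which is $z$ clipped to $[-H_*,H_*]$.

Equivariance gives $H_r(\tilde u)(\xi)=H_r(u)(x)$. Together with (7), this yields
$$|\Psi_\theta^M(a)(x)-H_r(u)(x)|\le2\varepsilon+O(N^{-1})\qquad(a\in\Omega).$$
Outside $\Omega$, the same difference is at most $2H_*$. Finally, $H_r(u)\to H_r(\Pi a)$ boundedly and almost surely. Hence $\limsup_N\|\psi_\theta^{2^rN}-g_r\|\le4\varepsilon$ for every $r\le R$. Since $\varepsilon$ was arbitrary, the theorem follows. □

### B.4 Proof of Theorem 3.6

The function $\Delta$ is $1$-Lipschitz, so $\{\Delta>0\}$ is open.

Let $g\in\mathcal G$ and $\delta>0$. The functions $f_j(a)=\delta\cos(jc)$ belong to $\mathcal G$ and satisfy the hypotheses of Lemma 3.4. By the Riemann–Lebesgue lemma, $\|f_j\|^2\to\delta^2/2$. Thus $\Delta(g+f_j)\ge\delta/2$ for large $j$, while $\|f_j\|\le\delta$. This proves density.

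Theorem 3.5 with $g_0=\dots=g_R=g$ gives $\inf\mathcal L_{N,R}\to0$. For near-minimizers, therefore, $\|\psi_{\theta_N}^{2^rN}-g\|\to0$ for every $r\le R$. The first limit follows from the triangle inequality.

For fixed $N$, Lemma 3.3 gives $\psi_{\theta_N}^M\to\psi_{\theta_N}^\infty$ in $L^2(\mu)$ as $M\to\infty$. Hence $\lim_rE_{N,2^rN}(\theta_N)=E_{N,\infty}(\theta_N)$, and (1) gives the lower bound. □

### B.5 Proof of Theorem 3.7

**Part 1.** By Lemma 3.3, $\sup_ME_{N,M}\to0$ uniformly on the ball $\|\theta\|_2\le D_N$. The same then holds for $|\mathcal L_N^{1/2}-\mathcal L_\infty^{1/2}|$. Since $D_N\to\infty$, the minimum of $\mathcal L_\infty$ on this ball tends to $\Delta(g)^2$. All three limits follow.

**Part 2, the target.** Choose $b>0$ with $\mu(A\ge4b)>0$, and define
$$U(A,\xi,s)=\sum_{j\in\mathbb Z}\Big[\operatorname{hat}_b\big(A(j-\xi)-s\big)+\operatorname{hat}_b\big(-A(j-\xi)-s\big)\Big],$$
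$$J=\rho(U-b)-\rho(U-2b).$$
The function $J$ is continuous and takes values in $[0,b]$. It is $1$-periodic in $\xi$ and $A$-periodic in $s$. Let $m(A,s)$ be its average over $\xi$, and let $\bar m(A)$ be the average of $m$ over $s$.

Suppose that $A\ge4b$. Then $U(A,0,0)=2b$, so $m(A,0)>0$. At $s=A/4$, at most one term of $U$ is nonzero, so $m(A,A/4)=0$. Writing $\langle\cdot\rangle$ for the average over $\xi$ and $s$, we obtain
$$0<B_1:=\mathbb E\langle(m-\bar m)^2\rangle\le B_2:=\mathbb E\langle(J-\bar m)^2\rangle .$$
Put $\lambda=B_1/B_2$ and
$$g_\omega(a)=\lambda\bar m(A)+f_\omega(a),\qquad f_\omega(a)=m(A,\omega c)-\bar m(A).$$
This bounded function of $(A,c)$ belongs to $\mathcal G$.

The variable $c$ has a density and is independent of $A$. As $\omega\to\infty$, expectations of bounded periodic functions of $\omega c$ therefore tend to their period averages. In particular, $\|f_\omega\|^2\to B_1$, and Lemma 3.4 gives $\liminf_\omega\Delta(g_\omega)^2\ge B_1$.

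For $\xi$ uniform and independent of $(A,c)$, the same averaging gives
$$\mathcal R_\omega:=\mathbb E\big(\lambda J(A,\xi,\omega c)-g_\omega\big)^2\ \to\ \lambda^2B_2-2\lambda B_1+B_1=(1-\lambda)B_1 .$$
Fix $\omega>0$ with $\mathcal R_\omega<\Delta(g_\omega)^2$.

**Part 2, the network.** Let $c_N$ be the grid mean of $a$, and put
$$z(x)=\frac{A_N}{2\pi}\sin(2\pi(x-\phi_N))-\frac{\omega c_N}N .$$
The first layer uses three channels for $\operatorname{hat}_{b/N}(z)$. The grid mean of this field is $N^{-2}U_N$, where $U_N=\sum_{x\in\Lambda_N}\operatorname{hat}_b(Nz(x))$. The second layer uses two channels for
$$\rho\big(N^{-2}(U_N-b)\big)-\rho\big(N^{-2}(U_N-2b)\big)=:N^{-2}J_N .$$
Later layers act as the identity.

For almost every fixed $a$, only $O(1)$ grid points contribute to $U_N$. They lie within $O(1/N)$ of $\phi$ or $\phi+1/2$. By (3), at these points
$$Nz(j/N)=A(j-N\phi)-\omega c+o(1),\qquad Nz(\tfrac12+j/N)=-A(j-N\phi)-\omega c+o(1).$$
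Hence $J_N-J(A,N\phi,\omega c)\to0$. The variable $N\phi$ modulo one is uniform and independent of $(A,c)$. Bounded convergence gives $\|\lambda J_N-g_\omega\|^2\to\mathcal R_\omega$.

**Part 2, the norm.** For $N\ge\omega$, the weights of this network are bounded independently of $N$. Its biases satisfy $b_0=O(N^{-1})$, $b_1=O(N^{-2})$, and $b_t=0$ for $t\ge2$.

For $0<\delta\le1$, let $\varrho=(\delta\lambda N^2)^{1/(T+2)}$, so that $\varrho\le N$. Multiply $p,q,W_t,\kappa_t$ by $\varrho$, and multiply $b_t$ by $\varrho^{t+2}$. By homogeneity of $\rho$, the output becomes $\delta\lambda J_N$. The new biases are $O(\varrho^2/N+\varrho^3/N^2)=O(\varrho)$. Hence $\|\theta\|_2\le C_0\varrho$, with $C_0$ independent of $\delta$ and $N$.

Since $\limsup_N D_NN^{-2/(T+2)}>0$, we can fix $\delta$ so that $C_0\varrho\le D_N$ for infinitely many $N$. Take $g=\delta g_\omega$. Rescaling $q$ shows that $\Delta(g)=\delta\Delta(g_\omega)$. Along these $N$, every minimizer satisfies
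$$\mathcal L_N(\theta_N)^{1/2}\le\delta\mathcal R_\omega^{1/2}+o(1).$$
The claim follows from (1), with $\varepsilon_0=\delta\big(\Delta(g_\omega)-\mathcal R_\omega^{1/2}\big)/2$. □

### B.6 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** The truncated equation is an ordinary differential equation on $V$. It commutes with translations and conserves the mean and the $L^2$ norm. Its flow is therefore global, and $g_t\in\mathcal G$.

Direct substitution gives the Galilean identity
$$G_t(c+a^\circ)(x)=c+G_t(a^\circ)(x-ct).$$
Thus $g_t=c+f_t$, where $f_t(a)=G_t(a^\circ)(-ct)$.

The function $G_t(a^\circ)$ is $1$-periodic, has mean zero, and is bounded by $F(a^\circ)=\sqrt{2K}\,\|\Pi a^\circ\|_{L^2}$. Hence $|\int_If_t\,dc|\le F(a^\circ)/t$ for every bounded interval $I$. Stationarity and conservation give $\|f_t\|^2=\mathbb E\|\Pi a^\circ\|_{L^2}^2$.

Lemma 3.4 now gives the lower bound on $\liminf_t\Delta(g_t)^2$. The matching upper bound holds because a ReLU FNO can output $c$. □

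**Proposition 4.2.** Here $G(a)=(-1)^\ell a$.

Consider first the continuum model. We claim that $v_t^\infty(x)=F_t(a(x))$ for functions $F_t$ independent of $\ell$ and $\phi$. This is clear for $t=0$. If it holds for $t$, then $v_t^\infty$ has period $1/\ell$ with $\ell>K$. Therefore
$$\kappa_t*_\infty v_t^\infty=R_t^0\int_0^1F_t(\cos2\pi x)\,dx,$$
which is independent of $\ell$ and $\phi$. This proves the claim for $t+1$.

So $\psi_\theta^\infty$ is a function of $a(0)$, and $a(0)$ is independent of the sign $(-1)^\ell$. Hence $\mathcal L_\infty(\theta)=\|\psi_\theta^\infty\|^2+1/2$, and the minimum is attained at $q=0$.

Now let $M=2^rN$ with $r\le R$. The event that $|a|\ge\eta$ on $\Lambda_{2^RN}$ has probability tending to one as $\eta\to0$. On this event, the first layer computes $\chi=\Gamma(1,a/\eta)=\mathbf 1[a>0]$. With $\zeta=e^{-2\pi i/M}$, the first discrete Fourier coefficient of $\chi$ is
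$$X=\frac1M\sum_{0\le j<M/2}\Big(\chi\big(\tfrac jM\big)-\chi\big(\tfrac jM+\tfrac12\big)\Big)\zeta^j .$$

If $\ell$ is even, then $X=0$. If $\ell$ is odd, every difference equals $\pm1$. Since $M$ is a power of two, the numbers $\zeta^j$, $0\le j<M/2$, are linearly independent over $\mathbb Q$, so $X\ne0$. There are finitely many sign patterns and values of $M$. Hence $|X|\ge\eta'$ for some $\eta'>0$ depending only on $N$ and $R$.

The second layer uses four channels for
$$Z(x)=\frac2{\eta'}\Big(\big|\operatorname{Re}(Xe^{2\pi ix})\big|+\big|\operatorname{Im}(Xe^{2\pi ix})\big|\Big).$$
This field is zero for even $\ell$ and at least $2$ for odd $\ell$. Two further channels carry $a$ through both layers.

The third layer and the projection return $a-2\Gamma(a,Z-1)$. By (2), this equals $(-1)^\ell a$ on the event above. It is always bounded by $3$ in modulus. Letting $\eta\to0$ gives $\inf_\theta\mathcal L_{N,R}=0$. □
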